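# Label Once, Unless It Is Crowded: Quantity versus Quality on Large Leaderboards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dorner and Hardt showed that two binary classifiers are best compared by giving many data points one noisy label each, rather than giving fewer points a majority vote. We ask whether this remains true on a leaderboard of many, arbitrarily correlated classifiers. In general, it does not. Even under uniform label noise, majority votes can find the best classifier with probability above 99% while single labels on the same budget find it with probability below 1%. We determine how crowded a leaderboard must be for this to happen. Let $\rho$ be the smallest ratio of disagreement rate to accuracy margin among the compared pairs. For fixed annotator accuracy and number of votes, the critical number of classifiers is $\exp(\Theta(\rho))$. Below it, single labels on 80% of the budget are at least as reliable as any majority-vote test set that succeeds with probability at least $2/3$. The proof also gives a sample size formula that is exact to first order for each individual leaderboard.

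## 1 Introduction

Donoho (2017) called competition on shared test sets the "secret sauce" of predictive modeling. Such a competition rarely has just two entrants. A test set is labeled once and then has to separate a crowd of models, many of which are close variants of each other.

Whoever builds the test set must divide a budget between data points and labels per data point. Dorner and Hardt (2024) proved that, for two classifiers and a large budget, one label per data point beats a majority vote. They treat many classifiers by a union bound, and show that single labels give the better bound.

A better bound need not mean a better benchmark. With $N$ comparisons, the union bound can be off by a factor of $N$. This is harmless when the failure probability is smaller than a large power of $1/N$. At an ordinary tolerance such as 5%, it leaves open which design wins. We therefore ask: *if single labels are better for every pair of classifiers, are they better for the leaderboard?*

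The answer depends on how often classifiers disagree, relative to how much their accuracies differ. Let $\rho$ be the smallest such ratio among the compared pairs. Two models that disagree on 10% of the data and differ by 0.2 points of accuracy have ratio 50.

**Theorem 1 (Informal).** *Assume uniform label noise. With fewer than $e^{c\rho}$ comparisons, single labels on 80% of the budget do at least as well as any majority-vote test set that succeeds with probability at least $2/3$. With $e^{C\rho}$ classifiers, majority votes can succeed with probability above 99% while single labels on the full budget succeed with probability below 1%.*

Here $c$ is an absolute constant, and $C$ depends only on annotator accuracy and the number of votes.

For intuition, note that label noise shrinks the lead of the best classifier, but does not shrink the amount its rivals can gain by luck. Usually the extra data points bought by single labels more than compensate, because luck averages out. In a very large field, however, some rival guesses every label in a small part of the test set correctly, and this gain does not average out. Only cleaner labels then protect the lead.

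The positive result requires control of the actual failure probability under arbitrary correlations. We show that the required sample size matches that of a Gaussian problem once the expected lead, counted in test items, exceeds a constant multiple of $\log(N/\delta)$, where $\delta$ is the error tolerance. In the Gaussian problem, the two designs have the same covariance and are easy to compare.

### 1.1 Related Work

**Label budgets.** Sheng et al. (2008) study repeated labeling for training. Lee and Valiant (2021) determine the adaptive label complexity of estimating a single proportion. Our closest predecessor is Dorner and Hardt (2024), from whom we take the model, the gap indicator and the use of Cramér rates. Our Lemma 1 sharpens their comparison of rates for one pair. Our main results concern the joint behavior of many pairs.

**Label noise and rankings.** Northcutt et al. (2021) document that label errors can destabilize benchmarks, and Jha (2026) reports that larger leaderboards are more sensitive to the annotator pool. Resnick et al. (2021) show that larger rater panels need not improve the ordering of classifiers under class-dependent noise. In our counterexample, noise is uniform and every expected comparison has the correct sign. Mania et al. (2019) use model similarity to improve on the union bound, and Xu et al. (2026) study the winner's curse on leaderboards.

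**Gaussian approximation of maxima.** We smooth the maximum and replace summands one at a time, following Chatterjee (2005) and the literature begun by Chernozhukov et al. (2013). Talagrand (2002) and Sharma (2023) compare expected suprema through Gibbs measures, and approximate integration by parts is standard in that setting. Recent work gives sharp bounds without covariance restrictions (Chernozhukov et al., 2026) and bounds with relative error (arXiv:2612.11551). Those results compare probabilities at a common threshold. We instead move the threshold by a small factor, an idea due to Deng (2020), whose bounds have additive error. We prove the relative-error version that we need in Appendix B.

## 2 Formal Setup

Data points $x$ are drawn independently and have correct labels $y_{\mathit{True}}(x)\in\{0,1\}$. Given $x$, each annotator is independently correct with probability $q(x)>1/2$. For odd $m$, the test label $y_{\mathit{Test}}(x)$ is the majority of $m$ annotations, so that $n$ test points cost $mn$ labels. Let $M_m(q)$ be the probability that a majority of $m$ voters with accuracy $q$ is correct, and put

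$$g_m(u)=2M_m\Big(\frac{1+u}{2}\Big)-1 .$$

We call the noise *uniform* if $q(x)=q$ for all $x$. In that case we write $\theta=2q-1$ and $g=g_m(\theta)$.

A *leaderboard* is a fixed collection of binary classifiers, together with $N$ pairs $(c_b^j,c_w^j)$ that the test set should order correctly. The accuracy of $c_b^j$ exceeds that of $c_w^j$ by a margin $\epsilon_j>0$. Pairing the best of $L$ classifiers with each of the others gives $N=L-1$. A full ranking, or a selection of the top few, needs at most $L^2$ pairs.

The gap indicators

$$G_j=\mathbb I\big(c_b^j(x)=y_{\mathit{Test}}(x)\big)-\mathbb I\big(c_w^j(x)=y_{\mathit{Test}}(x)\big)$$

form a vector $G\in\{-1,0,1\}^N$. Let $S$ be the sum of $G$ over the $n$ test points. The *failure probability* is

$$f_m(n)=\mathbb P\big(\min_j S_j\le 0\big).$$

We write $\Delta_j^{(m)}=\mathbb E\,G_j$ and define the *lead*

$$\mu_m(n)=n\min_j\Delta_j^{(m)} .$$

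Under uniform noise, $\Delta_j^{(m)}=g\epsilon_j$ and $\Delta_j^{(1)}=\theta\epsilon_j$.

## 3 Parameterizing the Gap Vector

Since $G_j=(2y_{\mathit{Test}}-1)(c_b^j-c_w^j)$, the matrix

$$Q=\mathbb E\,[GG^\top]$$

does not depend on the labels. Its diagonal entry $d_j$ is the probability that pair $j$ disagrees. Relabeling thus changes the mean of $G$ and leaves its second moments alone. The ratio from the introduction is $\rho=\min_j d_j/\epsilon_j$.

### 3.1 Bounds for a Single Pair

If noise depends on the data, we must exclude cases in which aggregation systematically favors the better classifier.

**Assumption 1.** For every $j$, $\ \Delta_j^{(m)}/d_j\le g_m\big(\Delta_j^{(1)}/d_j\big)$.

In words, $m$ votes on one point of disagreement are no more likely to favor the better classifier than one vote on each of $m$ such points.

Define the Cramér rate

$$I_j^{(m)}=-\log\Big(1-d_j+\sqrt{d_j^2-(\Delta_j^{(m)})^2}\Big)$$

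and let $a_m=g_m'(0)$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $m\ge3$ be odd. Then $1\le a_m^2\le 3m/4$. Assumption 1 holds under uniform noise, and more generally if every pair satisfies the two assumptions of Dorner and Hardt. If Assumption 1 holds and $\Delta_j^{(m)}>0$, then*

$$\Delta_j^{(m)}\le a_m\Delta_j^{(1)}\qquad\text{and}\qquad I_j^{(m)}\le a_m^2I_j^{(1)}.$$

**Lemma 2.** *Consider one pair with $\Delta>0$, and drop the indices.*

1. *$\mathbb P(S\le0)\le e^{-nI}$ and $I\ge\Delta^2/(2d)$.*
2. *If $x=nI$ is finite, then $\mathbb P(S\le 0)\ge\frac12\exp(-x-x/\sqrt n-\sqrt{2x})$.*
3. *If $\mathbb P(S\le0)\le1/3$, then $n\Delta\ge d/(36\Delta)$.*

*These statements hold for any variable with values in $\{-1,0,1\}$, mean $\Delta>0$ and second moment $d$.*

### 3.2 A Leaderboard on Which Quality Wins

Under uniform noise, Lemma 1 gives every pair a better rate per label with single labels. The leaderboard as a whole can behave in the opposite way.

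**Theorem 2.** *Let the noise be uniform with $q\in(1/2,1)$, let $m\ge3$ be odd, and let $0<\epsilon\le d\le1/4$. Put*

$$\kappa=\frac{(g-\theta)^2\epsilon^2}{16d}.$$

*For every $N$, there is a leaderboard pairing one champion with $N$ challengers, with $\epsilon_j=\epsilon$ and $d\le d_j\le2d$, such that*

$$f_m(n)\le e^{-\kappa n}\ \text{ for all } n,\qquad f_1(k)\ge1-3e^{-\kappa k}\ \text{ for all } k\le\frac{\log N}{4g\epsilon}.$$

The challengers can be thought of as random seeds of one slightly inferior method.

*Proof.* Take disjoint regions $\mathcal X_1$ of mass $d$ and $\mathcal X_2$ of mass $r=(\theta+g)\epsilon$.

- On $\mathcal X_1$, the champion is correct on a subset of mass $(d+\epsilon)/2$. All challengers predict the opposite of the champion throughout $\mathcal X_1$.
- On $\mathcal X_2$, each classifier outputs its own fair bit. These bits are coordinates of $x$, independent of each other and of all labels.
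- Elsewhere, all classifiers are correct.

Each margin is $\epsilon$, and each disagreement probability is $d+r/2\le2d$.

Let $G_*$ be the gap indicator against a fictitious challenger that matches every test label in $\mathcal X_2$ and otherwise behaves like the real ones. Then $G_j\ge G_*$ for all $j$, and $\mathbb E\,G_*^2=d+r/2\le 2d$. The mean of $G_*$ is

$$g\epsilon-\frac r2=\frac{(g-\theta)\epsilon}{2}\quad\text{with } m \text{ labels},\qquad \theta\epsilon-\frac r2=-\frac{(g-\theta)\epsilon}{2}\quad\text{with one label}.$$

Since $g>\theta$, Lemma 2(1) gives $f_m(n)\le e^{-\kappa n}$. Applied to $-G_*$, it also shows that the sum of $G_*$ over $k$ singly labeled points is negative, except with probability $e^{-\kappa k}$.

It remains to find a real challenger as lucky as the fictitious one. By Chernoff's bound, at most $2kr$ points fall in $\mathcal X_2$, except with probability $e^{-kr/3}$. Our restriction on $k$ gives $N\ge e^{2kr}$. Given at most $2kr$ such points, the probability that no challenger matches all their labels is at most

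$$\exp(-N2^{-2kr})\le\exp\big(-(e/2)^{2kr}\big)\le e^{-kr/3}.$$

As $r/3\ge\kappa$, the three exceptional events have total probability at most $3e^{-\kappa k}$. ∎

Choose $n=\lceil5/\kappa\rceil$ and $N=\lceil e^{4mg\epsilon n}\rceil$. Then $f_m(n)<0.01$ and $f_1(mn)>0.99$, with $\log N=O_{q,m}(d/\epsilon)$. This is the second half of Theorem 1. When $d=\epsilon$, the number of challengers stays bounded as the margin shrinks.

### 3.3 The Sample Size of a Leaderboard

In the example, $\log N$ is about $4m$ times the lead. When $\log N$ is small compared with the lead, the first two moments of $G$ determine the sample size.

Suppose that all $\Delta_j^{(m)}$ are positive, and let $Y\sim\mathcal N(0,Q)$. For $\delta\in(0,1/3]$, define $n_m^*(\delta)>0$ by

$$\mathbb P\Big(\max_j\frac{Y_j}{\Delta_j^{(m)}}>\sqrt{n_m^*(\delta)}\Big)=\delta .$$

A solution exists because the maximum has no atoms and is positive with probability at least $1/2$. It is unique by Lemma B.2.

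**Theorem 3.** *For each $\lambda\in(0,1/2]$ there is a constant $C_\lambda$ with the following property. For every such leaderboard, every odd $m\ge1$, every $\delta\in(0,1/3]$ and every $n$ with $\mu_m(n)\ge C_\lambda\log(N/\delta)$,*

$$n\ge(1+\lambda)\,n_m^*(\delta)\implies f_m(n)<\delta,$$

$$n\le(1-\lambda)\,n_m^*(\delta)\implies f_m(n)>\delta .$$

The matrix $Q$ may be singular, and the $d_j$ may be of very different sizes. Unlike the union bound, $n_m^*$ is unchanged if we add duplicates of a comparison.

The proof is in Appendices B and C. We replace the maximum by a softmax and exchange the summands for Gaussian ones. The error of each exchange is governed by the curvature of the softmax, and a worst-case bound on this curvature is too weak. Integration by parts bounds its average by the size of the maximum itself. Near the boundary between success and failure, that size is the lead.

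## 4 Proof of the Main Theorem

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $m\ge3$ be odd, let Assumption 1 hold, and suppose that $f_m(n)\le1/3$. If*

$$\max\Big\{\mu_m(n),\ \min_j\frac{d_j}{\Delta_j^{(m)}}\Big\}\ge C\log(2N),\tag{1}$$

*then*

$$f_1(k)\le f_m(n)\qquad\text{for every } k\ge\tfrac45\,mn .$$

*The inequality is strict unless $f_m(n)=0$.*

Under uniform noise, $d_j/\Delta_j^{(m)}\ge\rho$. Condition (1) then holds at every budget if $2N\le e^{\rho/C}$, which is the first half of Theorem 1.

We use Theorem 3 unless the failure probability is extremely small. In that remaining case, the union bound loses too little to matter.

*Proof.* Write $\delta=f_m(n)$ and $\mu=\mu_m(n)$. All $\Delta_j^{(m)}$ are positive, since a pair with nonpositive mean fails with probability at least $1/2$. By (1) and Lemma 2(3),

$$\mu\ge\frac{C}{36}\log(2N).\tag{2}$$

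Lemma 1 gives

$$k\ge\tfrac{16}{15}\,a_m^2\,n.\tag{3}$$

If $\delta=0$, then $\Delta_j^{(m)}=d_j=1$ for all $j$. Assumption 1 forces $\Delta_j^{(1)}=1$, so $f_1(k)=0$. From now on, let $\delta>0$ and $\lambda=1/31$.

**Case 1: $\mu\ge C_\lambda\log(N/\delta)$.** Since $f_m(n)=\delta$, Theorem 3 implies $n>(1-\lambda)n_m^*(\delta)$. Both designs have the same matrix $Q$, and $\Delta_j^{(1)}\ge\Delta_j^{(m)}/a_m$. Hence $n_1^*(\delta)\le a_m^2n_m^*(\delta)$. With (3), this gives

$$k\ge\tfrac{16}{15}\cdot\tfrac{30}{31}\,n_1^*(\delta)=(1+\lambda)\,n_1^*(\delta).$$

Moreover, $\mu_1(k)\ge a_m\mu\ge\mu$. Theorem 3 therefore applies to single labels as well, and yields $f_1(k)<\delta$.

**Case 2: $\mu<C_\lambda\log(N/\delta)$.** Put $\ell=\log(1/\delta)$. By (2),

$$\ell\ge\Big(\frac{C}{36C_\lambda}-1\Big)\log(2N),\qquad n\ge\mu\ge\frac{C}{36}\log2 .$$

For a large enough absolute constant $C$, it follows that

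$$\log N\le0.01\,\ell,\qquad \log2+\ell/\sqrt n+\sqrt{2\ell}<0.03\,\ell .$$

Each pair fails with probability at most $e^{-\ell}$. By Lemma 2(2), this forces $nI_j^{(m)}\ge0.97\ell$ for all $j$. Lemma 1 and (3) then give

$$kI_j^{(1)}\ge\tfrac{16}{15}\cdot0.97\,\ell\ge1.03\,\ell .$$

By Lemma 2(1) and the union bound, $f_1(k)\le Ne^{-1.03\ell}<\delta$. ∎

Theorem 2 shows that the requirement on the lead in (1) is optimal up to a factor $O(m)$. For fixed $q$ and $m$, the requirement on the disagreement ratio is also optimal up to a constant.

### 4.1 Application to Benchmarking

Assume uniform noise. Then $n_m^*=n_0/g^2$ and $n_1^*=n_0/\theta^2$, where $n_0$ depends only on the leaderboard and on $\delta$. In the range of Theorem 3, majority voting thus multiplies the required budget by $m\theta^2/g^2$ to first order, *whatever the leaderboard*. For $q=0.8$ and $m=3$, this factor is about $1.72$.

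Outside that range, we can bound how much single labels lose. Define the required budget

$$K_m(\delta)=m\cdot\min\{n: f_m(n')\le\delta\text{ for all }n'\ge n\}.$$

**Corollary 1.** *Under uniform noise, let $m\ge3$ be odd, $\epsilon=\min_j\epsilon_j$ and $\delta\in(0,1/3]$. For absolute constants $C'$ and $C''$,*

$$K_1(\delta)\ \le\ \tfrac45K_m(\delta)+C'\,\frac{m\log(2N)}{g\epsilon}\ \le\ C''\log(2N)\,K_m(\delta).$$

*For fixed $q<1$, $m$ and $\delta$, both the additive term and the logarithmic factor are of optimal order as $N\to\infty$.*

*Proof.* For the first inequality, apply Theorem 4 with

$$n=\max\big\{K_m/m,\ \lceil C\log(2N)/(g\epsilon)\rceil\big\}.$$

For the second, Lemma 2(3) and $d_j\ge\Delta_j^{(m)}$ give $K_m\ge m/(36g\epsilon)$. For optimality, take $d=\epsilon$ in Theorem 2. Then $K_m=O(1/\epsilon)$ independently of $N$, whereas $K_1>\lfloor\log N/(4g\epsilon)\rfloor$ for large $N$. ∎

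## 5 Conclusion

The advantage of single labels does not pass automatically from pairs to leaderboards. It does pass, under arbitrary correlations, whenever the lead or the ratio of disagreement to margin is large compared with the logarithm of the number of classifiers. Cleaning labels can pay when many classifiers compete over few test items. Under uniform noise, it then saves at most a logarithmic factor, and sometimes that much.

Three questions remain. First, our constants are large and unoptimized, so the results identify the order of the threshold and not a numerical cutoff for a given benchmark. Second, we measure success by correct comparisons. The expected accuracy of the selected classifier may have a different threshold. Third, we rank by test accuracy, as benchmarks do. In our counterexample, averaging over the challengers removes their luck, and it would be interesting to know how far such corrections go in general.

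## A Details on Single Pairs

### A.1 Proof of Lemma 1

Let $m=2J+1$, $\alpha_i=\binom{2i}{i}4^{-i}$ and $\Gamma(s)=\sum_{i=0}^J\alpha_is^i$. In our notation, the majority recursion of Dorner and Hardt (2024, Appendix C) states that

$$g_m(u)=u\,\Gamma(1-u^2).$$

Thus $g_m(u)/u$ is nonincreasing on $(0,1]$, and $g_m(u)\le a_mu$ with $a_m=\Gamma(1)\ge1$. Induction gives $a_m=m\alpha_J$. The quantity $a_m^2/m$ equals $3/4$ at $m=3$, and is multiplied by $m(m+2)/(m+1)^2<1$ when $m$ increases by two. Hence $a_m^2\le3m/4$.

**Sufficient conditions for Assumption 1.** Fix a pair. Let $E_b$ be the event that only the better classifier is correct, and $E_w$ the event that only the worse one is. Let $q_b,q_w$ be the conditional means of $q(x)$ on these events. Dorner and Hardt assume that $q_b\ge q_w$ and that

$$\mathbb P(E_b)\big(M_m(q_b)-\mathbb E[M_m(q(x))\mid E_b]\big)\ge\mathbb P(E_w)\big(M_m(q_w)-\mathbb E[M_m(q(x))\mid E_w]\big).$$

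Both hold under uniform noise. If $\mathbb P(E_w)=0$, the terms involving $E_w$ are omitted.

Put $\theta_b=2q_b-1$, $\theta_w=2q_w-1$ and $u=\Delta^{(1)}/d$. Since $\Delta^{(1)}=\mathbb P(E_b)\theta_b-\mathbb P(E_w)\theta_w$, we have $0<u\le\theta_b$. The second assumption and two uses of the monotonicity of $g_m(u)/u$ give

$$\Delta^{(m)}\le\mathbb P(E_b)g_m(\theta_b)-\mathbb P(E_w)g_m(\theta_w)\le\frac{g_m(\theta_b)}{\theta_b}\,\Delta^{(1)}\le d\,g_m(u).$$

**Consequences of Assumption 1.** If $\Delta^{(m)}>0$, then $u=\Delta^{(1)}/d$ is positive, and the bound on the means follows from $g_m(u)\le a_mu$.

For the rates, write $\Gamma(s)^2=\sum_i\nu_is^i$. Since $\Gamma$ truncates the series of $(1-s)^{-1/2}$, we have $\nu_i=1$ for $i\le J$. For $i\ge J$,

$$\nu_i=\sum_{l=i-J}^J\alpha_l\alpha_{i-l}.$$

This is nonincreasing in $i$, because the $\alpha_i$ decrease and the range of summation shrinks. The differences $\nu_{i-1}-\nu_i$, for $i\ge1$, therefore form a probability distribution with mean $\sum_i\nu_i=a_m^2$. With $s=1-u^2$, Jensen's inequality gives

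$$1-g_m(u)^2=1-(1-s)\Gamma(s)^2=\sum_{i\ge1}(\nu_{i-1}-\nu_i)s^i\ge s^{a_m^2}.$$

By Assumption 1 and the convexity of $y\mapsto y^{a_m^2}$,

$$e^{-I^{(m)}}\ge1-d+d(\sqrt s)^{a_m^2}\ge(1-d+d\sqrt s)^{a_m^2}=e^{-a_m^2I^{(1)}}.\qquad∎$$

### A.2 Proof of Lemma 2

Let $p_\pm=\mathbb P(G=\pm1)$, so that $e^{-I}=1-d+2\sqrt{p_+p_-}$. First,

$$I\ge d-\sqrt{d^2-\Delta^2}\ge\Delta^2/(2d).$$

If $p_-=0$, then $\mathbb P(S\le0)=e^{-nI}$, which proves (1) and (2). Otherwise, let $\tau=\frac12\log(p_+/p_-)$ and reweight the law of $G$ by $e^{I-\tau G}$. The new law is symmetric, with some second moment $p\le1$. Writing $\widetilde{\mathbb E}$ for expectations under it,

$$\mathbb P(S\le0)=e^{-nI}\,\widetilde{\mathbb E}\big[e^{\tau S}\,\mathbb I(S\le0)\big].$$

The last expectation is at most one, which proves (1). By symmetry and Jensen's inequality, it is at least

$$\tfrac12\,\widetilde{\mathbb E}\,e^{-\tau|S|}\ge\tfrac12e^{-\tau\sqrt{np}}.$$

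Comparing power series gives

$$e^I=\widetilde{\mathbb E}\,e^{\tau G}=1+p(\cosh\tau-1)\ge\cosh(\tau\sqrt p).$$

Also $\log\cosh y\ge\sqrt{1+y^2}-1$ for $y\ge0$, as one sees by differentiating and using $\sinh y\ge y$. Hence $p\tau^2\le2I+I^2$, so $\tau\sqrt{np}\le\sqrt{2x}+x/\sqrt n$. This proves (2).

For (3), we may assume that $\Delta^2/d\le1/2$, since otherwise the claim is immediate. Then $I\le-\log(1-\Delta^2/d)\le2\Delta^2/d$. The laws of $n$ copies of $G$ and of $n$ copies of $-G$ have Hellinger affinity $e^{-nI}$. Their total variation distance is at least $\mathbb P(S>0)-\mathbb P(S<0)\ge1/3$. Since squared total variation is at most one minus the squared affinity,

$$\tfrac19\le1-e^{-2nI}\le2nI\le4n\Delta^2/d.\qquad∎$$

## B Comparing Maxima with Gaussian Maxima

We write $\max w=\max_jw_j$, and $\lesssim$ hides absolute constants.

**Proposition B.1.** *For each $\lambda\in(0,1/2]$ there are $c,C>0$ such that the following holds. Let $W$ be a sum of $n\ge2$ independent copies of a centered vector $V\in\mathbb R^N$ with $\|V\|_\infty\le b$, where $b>0$. Let $Z$ be centered Gaussian with the covariance of $W$. Let $\delta\in(0,1/3]$ and $s\ge Cb\log(N/\delta)$.*

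*(a) If $\mathbb P(\max Z>s)\le\delta$, then $\mathbb P(\max W\ge(1+\lambda)s)\le(1-c)\delta$.*

*(b) If $\mathbb P(\max Z>s)=\delta$, then $\mathbb P(\max W\ge(1-\lambda)s)\ge(1+c)\delta$.*

### B.1 Exchanging Summands

For $1\le A\le\beta$ and $z\in[0,2]$, define

$$H(w)=\frac1\beta\log\sum_je^{\beta w_j},\qquad\varphi(x)=\frac1{1+e^{-A(x-z)}},\qquad F=\varphi\circ H .$$

Note that $\max w\le H(w)\le\max w+\beta^{-1}\log N$.

**Lemma B.1.** *Let $U,U'$ be centered vectors with the same covariance, both bounded in sup norm by $b\le1/\beta$. Let $n\ge2$, and suppose that $n\,\mathbb E\,U_j^2\le\sigma^2$ for all $j$. If $W$ and $W'$ are sums of $n$ independent copies of $U$ and of $U'$, then*

$$\big|\log\mathbb EF(W)-\log\mathbb EF(W')\big|\lesssim A\beta b\,(1+A\sigma^2).$$

*Proof.* Let $\langle v\rangle_w$ and $\mathrm{Var}_w(v)$ be the mean and variance of the coordinates of $v$ under weights proportional to $e^{\beta w_j}$. Put $\omega=F(1-F)$, and define two quadratic forms in $v$:

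$$D_w(v)=\beta\,\omega(w)\,\mathrm{Var}_w(v),\qquad P_w(v)=A\,F(w)\,\langle v^2\rangle_w .$$

If $X$ is independent of $U$, then

$$\mathbb E\,P_X(U)\le\frac{A\sigma^2}{n}\,\mathbb EF(X).\tag{4}$$

**Stability.** Suppose $w$ moves by at most $b$ in sup norm. Each normalized weight changes by a factor of at most $e^2$. So do $\langle v^2\rangle_w$ and $\mathrm{Var}_w(v)=\min_y\langle(v-y)^2\rangle_w$. The logarithmic derivatives of $\varphi$ and $\varphi(1-\varphi)$ are bounded by $A$, so $F$ and $\omega$ change by a factor of at most $e$. Thus $D_w$ and $P_w$ change by a factor of at most $e^3$.

**One exchange.** The first three derivatives of $H$ in direction $v$ are

$$\langle v\rangle_w,\qquad\beta\,\mathrm{Var}_w(v),\qquad\beta^2\big\langle(v-\langle v\rangle_w)^3\big\rangle_w.$$

Also $|\varphi^{(i)}|\le A^i\varphi(1-\varphi)$ for $i=1,2,3$. For $\|v\|_\infty\le b$, the chain rule and $A\le\beta$ give

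$$|\partial_v^3F(w)|\le\omega(w)\Big(A^3b\langle v^2\rangle_w+(3A^2\beta+2A\beta^2)\,b\,\mathrm{Var}_w(v)\Big)\le5A\beta b\,\big(D_w(v)+P_w(v)\big).$$

Pass from $W$ to $W'$ by replacing one summand at a time. Each step compares $R+U$ with $R+U'$. Here $R=X_1+\dots+X_{n-1}$, each $X_i$ is distributed as $U$ or $U'$, and all these vectors are independent. The Taylor terms around $R$ of order at most two have equal expectations. By stability and (4),

$$\big|\mathbb EF(R+U)-\mathbb EF(R+U')\big|\lesssim A\beta b\Big(\mathbb E\,D_R(U)+\frac{A\sigma^2}{n}\mathbb EF(R)\Big).\tag{5}$$

We used that $\mathbb E\,D_R(U')=\mathbb E\,D_R(U)$, because $D_R$ is a quadratic form.

**Integration by parts.** Differentiating in $w$,

$$\partial_v\big[\omega(w)\langle v\rangle_w\big]=D_w(v)+A\,\omega(w)\big(1-2F(w)\big)\langle v\rangle_w^2\ge D_w(v)-P_w(v).$$

Let $R_i=R-X_i$. Since $X_i$ is centered and independent of $R_i$, we have $\mathbb E[\omega(R_i)\langle X_i\rangle_{R_i}]=0$. Integrating the last display from $R_i$ to $R$ and using stability,

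$$\mathbb E\big[\omega(R)\langle X_i\rangle_R\big]\ge e^{-3}\,\mathbb E\,D_{R_i}(X_i)-e^3\,\mathbb E\,P_{R_i}(X_i).$$

On the right, we may replace the argument $X_i$ by $U$, since both are independent of $R_i$ and have the same covariance. We then use (4) and stability to return from $R_i$ to $R$. Summing over $i$ gives

$$\mathbb E\big[\omega(R)\langle R\rangle_R\big]\ge e^{-6}(n-1)\,\mathbb E\,D_R(U)-e^4A\sigma^2\,\mathbb EF(R).$$

We have $\langle w\rangle_w\le H(w)$, and $x(1-\varphi(x))\le z+1/A\le3$ for all real $x$. The left side is therefore at most $3\,\mathbb EF(R)$. Hence

$$\mathbb E\,D_R(U)\lesssim\frac{1+A\sigma^2}{n}\,\mathbb EF(R).$$

Insert this into (5). Both expectations on the left of (5) are at least $e^{-1}\mathbb EF(R)$, so their logarithms differ by $\lesssim A\beta b(1+A\sigma^2)/n$. Summing over the $n$ exchanges proves the lemma. ∎

Now let $V,W,Z$ be as in Proposition B.1, with $2\beta b\le1$ and $\mathrm{Var}\,Z_j\le\sigma^2$ for all $j$. Let $W^{(l)}$ be $2^{-l/2}$ times a sum of $2^ln$ independent copies of $V$. Lemma B.1 compares $W^{(l)}$ with $W^{(l+1)}$, using $2^ln$ summands

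$$U=2^{-l/2}V,\qquad U'=2^{-(l+1)/2}(V+V'),$$

where $V'$ is an independent copy of $V$. Both are bounded by $2^{(1-l)/2}b$, so the errors form a geometric series. By the central limit theorem in $\mathbb R^N$, $W^{(l)}$ converges in law to $Z$. Since $F$ is bounded, continuous and positive,

$$\big|\log\mathbb EF(W)-\log\mathbb EF(Z)\big|\lesssim A\beta b\,(1+A\sigma^2).\tag{6}$$

### B.2 Moving the Threshold

Let $\bar\Phi$ be the standard normal tail function. The following is a case of the inequality of Landau and Shepp (1970).

**Lemma B.2.** *Let $Z$ be a centered Gaussian vector and $s,t>0$. If $\mathbb P(\max Z>s)\le\bar\Phi(t)$, then $\mathrm{Var}\,Z_j\le s^2/t^2$ for all $j$, and $\mathbb P(\max Z>rs)\le\bar\Phi(rt)$ for all $r\ge1$.*

*Proof.* The variance bound follows from $\mathbb P(Z_j>s)\le\bar\Phi(t)$. It makes $\max Z$ an $(s/t)$-Lipschitz function of a standard Gaussian vector. By Gaussian isoperimetry (Borell, 1975), a set of standard Gaussian measure at least $1-\bar\Phi(t)$ has a $u$-neighborhood of measure at least $1-\bar\Phi(t+u)$. Apply this to $\{\max Z\le s\}$ with $u=(r-1)t$. ∎

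### B.3 Proof of Proposition B.1

Rescale so that $s=1$. Define $t$ by $\bar\Phi(t)=\delta$. Then $t\ge0.4$ and $t^2/2\le\log(1/\delta)\lesssim t^2$. Put

$$h=\lambda/4,\qquad\eta=ht^2/2,\qquad\eta_0=0.08h\le\eta.$$

The function $e^{x^2/2}\bar\Phi(x)$ is decreasing. Under either hypothesis, Lemma B.2 therefore gives $\mathrm{Var}\,Z_j\le\sigma^2:=1/t^2$ and

$$\mathbb P(\max Z>1+h)\le\bar\Phi((1+h)t)\le e^{-\eta}\delta.\tag{7}$$

Under the hypothesis of (b), we also have

$$\mathbb P(\max Z>1-h)\ge\bar\Phi((1-h)t)\ge e^{\eta}\delta.\tag{8}$$

Indeed, if the first inequality failed, Lemma B.2 with $r=1/(1-h)$ would give $\mathbb P(\max Z>1)<\delta$.

**Choice of parameters.** Define $\gamma>0$ by $1-2\gamma=e^{-\eta_0/4}$. Choose $K$, depending only on $\lambda$, so large that $A=Kt^2$ satisfies

$$A\ge1,\qquad e^{-Ah}\le\gamma e^{-\eta}\delta .$$

Set $\beta=\max\{A,(\log N)/h\}$, so that $\max w\le H(w)\le\max w+h$. We have $A\sigma^2=K$ and $\beta=O_\lambda(\log(N/\delta))$. Hence $\beta b=O_\lambda(1/C)$, and the right side of (6) is $O_\lambda(t^2/C)$. For $C$ large enough in terms of $\lambda$, we obtain $2\beta b\le1$ and

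$$e^{-\eta/2}\,\mathbb EF(Z)\le\mathbb EF(W)\le e^{\eta/2}\,\mathbb EF(Z).\tag{9}$$

**Part (a).** Take $z=1+3h$. Then $F(w)\ge1-\gamma$ if $\max w\ge1+\lambda$, and $F(w)\le\gamma e^{-\eta}\delta$ if $\max w\le1+h$. By (7) and (9),

$$\mathbb P(\max W\ge1+\lambda)\le\frac{1+\gamma}{1-\gamma}\,e^{-\eta/2}\delta\le\frac{e^{-\eta_0/2}}{1-2\gamma}\,\delta=(1-2\gamma)\delta .$$

**Part (b).** Take $z=1-2h$. Then $F(w)\ge1-\gamma$ if $\max w>1-h$, and $F(w)\le\gamma\delta$ if $\max w<1-\lambda$. By (8) and (9),

$$\mathbb P(\max W\ge1-\lambda)\ge(1-\gamma)e^{\eta/2}\delta-\gamma\delta\ge(1-2\gamma)e^{\eta_0/2}\delta=\frac{\delta}{1-2\gamma}.$$

Both claims follow with $c=2\gamma$. ∎

## C Proving Theorem 3

Drop the index $m$, and write $\mu=\mu_m(n)$. We first center $G$ without changing its second moments. Let $\chi$ be independent of $G$ and uniform on $\{0,2\}$. Then $\chi\Delta-G$ is centered, with covariance

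$$\Delta\Delta^\top+(Q-\Delta\Delta^\top)=Q.$$

Define

$$V_j=\frac{\chi\Delta_j-G_j}{n\Delta_j},\qquad\text{so that}\qquad\|V\|_\infty\le\frac3\mu .$$

The sum of $n$ independent copies of $V$ has coordinates

$$W_j=\bar\chi-\frac{S_j}{n\Delta_j},$$

where $\bar\chi$ is the average of the copies of $\chi$. The test set fails exactly when $\max W\ge\bar\chi$. The Gaussian counterpart of $W$ has coordinates $Z_j=Y_j/(\sqrt n\,\Delta_j)$, so

$$\mathbb P\big(\max Z>\sqrt{n^*/n}\big)=\delta .$$

Put $\lambda'=\lambda/10$, which satisfies $(1+\lambda')/(1-\lambda')\le\sqrt{1+\lambda}$. Let $c$ be the constant of Proposition B.1 for $\lambda'$. If $C_\lambda$ is large enough, the proposition applies at every $s\ge1/2$. Since $n\ge\mu\ge C_\lambda\log(1/\delta)$, Hoeffding's inequality also gives

$$\mathbb P(|\bar\chi-1|>\lambda')\le2e^{-n\lambda'^2/2}<c\delta .$$

If $n\ge(1+\lambda)n^*$, apply part (a) with $s=(1+\lambda)^{-1/2}\ge\sqrt{n^*/n}$. As $(1+\lambda')s\le1-\lambda'$,

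$$f_m(n)\le\mathbb P(\max W\ge1-\lambda')+\mathbb P(\bar\chi<1-\lambda')<(1-c)\delta+c\delta=\delta .$$

If $n\le(1-\lambda)n^*$, apply part (b) with $s=\sqrt{n^*/n}\ge\sqrt{1+\lambda}$. As $(1-\lambda')s\ge1+\lambda'$,

$$f_m(n)\ge\mathbb P(\max W\ge1+\lambda')-\mathbb P(\bar\chi>1+\lambda')>(1+c)\delta-c\delta=\delta.\qquad∎$$
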